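\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\wh}{\widehat}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}

\begin{document}

\title{Approachability with Arbitrary Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a repeated game with payoffs in $\dR^n$, Player~1 wants the average payoff to converge to a set $A$ without ever leaving a convex set $D$. Fournier, Kuperwasser, Munk, Solan, and Weinbaum determined when this is possible for open $D$. We remove the openness assumption. The resulting necessary and sufficient conditions are stated in terms of the faces of $D$. They apply to every convex target, and to every target under a Slater-type condition that is automatic in the open case. Open constraints preserve Blackwell's rate $t^{-1/2}$, but closed ones do not: for convex targets the optimal worst-case rate is exactly $t^{-1/2^n}$.
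\end{abstract}

\section{Introduction}

\citet{blackwell} called a set \emph{approachable} in a repeated game with vector payoffs if Player~1 can drive the average payoff to it against every behavior of Player~2. He showed that the sets with a certain separation property, now known as $B$-sets, can be approached at the rate $t^{-1/2}$. By the work of \citet{hou} and \citet{spinat}, every closed approachable set contains a $B$-set. See \citet{perchet} for the links with regret and calibration, and \citet{mp} for rates.

\citet{fournier} added the requirement that the average payoff lie in a given set $D$ at \emph{every} stage. Their main theorem concerns sets $D$ that are open and convex. It says that Player~1 can approach $A$ under this requirement exactly when $\overline A\cap\overline D$ is approachable and he has a safe action, one whose payoffs all lie in $D$. The rate is again $t^{-1/2}$. They also showed by example that this criterion fails for closed $D$, and we know of no later characterization for that case. In \citet{mty} and \citet{aw} the constraints need only hold in the limit. Constraints at every stage appear in bandit problems with replenishable resources \citep{bccf} and in energy mean-payoff problems on graphs \citep{bhrr,dm}, where the models and the questions are different.

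Openness is a substantial assumption. It implies that the safe action builds up slack in every constraint, whatever Player~2 does. Consider a firm whose stocks must stay nonnegative. Doing nothing is safe, but it builds no stock. Acquiring one good may use up another, and may succeed only when the market cooperates. The opponent then controls which reserves the firm holds, and thereby which actions it can afford.

This paper treats all convex sets $D$. We associate with each face $G$ of $D$ the actions that Player~1 can afford when the average payoff is in $G$, and the actions of Player~2 that then keep the payoffs in the affine hull of $G$. If Player~2 has such an action we call $G$ a \emph{trap}. Our results are the following.
\begin{itemize}
\item A convex set $A$ can be approached while remaining in $D$ if and only if there is a safe action and, for each trap $G$, the set $\overline A\cap\overline G$ is approachable in the game restricted to $G$. The same holds for arbitrary $A$ when the only trap is $D$ itself, which includes the theorem of \citet{fournier} (Theorem~\ref{th:main}).
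\item In these cases the rate $t^{-1/2^k}$ is achievable, where $k\le n$ is the largest number of nested traps of positive dimension. In every dimension $n$ there is a game with linear constraints in which the rate $t^{-1/2^n}$ cannot be improved (Theorem~\ref{th:lower}).
\item If a Slater-type condition holds in each trap, an arbitrary set $A$ can be approached while remaining in $D$ if and only if there is a safe action and $\overline A$ contains a nested family of $B$-sets, one for each trap (Theorem~\ref{th:nested}). Some such hypothesis is needed: without it, the answer for a nonconvex target can depend on the curvature of the boundary of $D$ (Example~\ref{ex:curv}).
\end{itemize}

We borrow several ideas. Running Blackwell's strategy on most stages, and using the others to protect the constraint, comes from \citet{fournier}. Our necessity proof adapts the argument of Hou and Spinat. Randomizing over all affordable actions, so that the opponent must either restrict himself or concede progress, is standard in concurrent reachability games \citep{dhk}. Passing along a chain of faces when strict feasibility fails is the idea of facial reduction \citep{bw}. Exponents that arise from repeated squaring are known both in that context \citep{sturm} and in concurrent games \citep{hkm}.

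Section~\ref{se:main} presents the model, the main characterization, and the optimal rate. Section~\ref{se:nonconvex} deals with nonconvex targets, and Section~\ref{se:open} lists what remains open.

\section{The Model and the Main Result}\label{se:main}

The game is given by finite nonempty action sets $I$ and $J$ and a payoff function $U:I\times J\to\dR^n$, extended bilinearly to mixed actions. At stage $t$ the players simultaneously choose $i_t\in I$ and $j_t\in J$, and both choices are then revealed. Behavior strategies $\sigma$ and $\tau$ induce a probability $P_{\sigma,\tau}$ on plays, with expectation $E_{\sigma,\tau}$. Our strategies for Player~1 will remember the outcomes of private lotteries, which is allowed by Kuhn's Theorem.

Let $g_t:=\frac1t\sum_{t'\le t}U(i_{t'},j_{t'})$. Let $F$ be the convex hull of the payoffs and $\rho$ its diameter. Distances are Euclidean. The closure of a set $C$ is written $\overline C$ or $\cl C$, and its relative interior $\ri C$.

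\begin{definition}[\citealp{fournier}]\label{def:app}
A strategy $\sigma$ \emph{approaches} $A$ if for each $\ep>0$ there is $T$ such that
\[ P_{\sigma,\tau}\bigl[d(g_t,A)<\ep\ \ \forall t\ge T\bigr]>1-\ep\quad\text{for all }\tau. \]
It \emph{remains in} $D$ if $P_{\sigma,\tau}[g_t\in D\ \forall t\ge1]=1$ for all $\tau$. Player~1 can \emph{approach $A$ while remaining in $D$} if some strategy does both.
\end{definition}

For open convex $D$, Theorem~3 of \citet{fournier} (we use the numbering of the arXiv version) states that such a strategy exists if and only if:
\begin{enumerate}
\item[(C1)] $\overline A\cap\overline D$ is approachable.
\item[(C2)] There is a \emph{safe action}: an $s\in I$ with $U(s,j)\in D$ for all $j\in J$.
\end{enumerate}

From now on $D$ is any convex subset of $\dR^n$. It is convenient to work with sums instead of averages. For $x\in\dR^n$ and $C\subseteq\dR^n$ put
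\[ \wh x:=(x,1)\in\dR^{n+1},\qquad \wh C:=\{0\}\cup\{\lambda\wh x:\lambda>0,\ x\in C\}. \]
Let $K:=\wh D$, $u(i,j):=(U(i,j),1)$, and $X_t:=\sum_{t'\le t}u(i_{t'},j_{t'})$. Then $K$ is a convex cone, and $g_t\in D$ if and only if $X_t\in K$.

A \emph{face} of $D$ is a convex set $G\subseteq D$ that contains every segment in $D$ whose relative interior it meets. Both $\emptyset$ and $D$ are faces. For a face $G$ let $L_G:=\wh G-\wh G$ be the linear span of $\wh G$, and define
\begin{align*}
I_G&:=\{i\in I: u(i,j)\in K+L_G\text{ for all }j\in J\},\\
J_G&:=\{j\in J: u(i,j)\in L_G\text{ for all }i\in I_G\}.
\end{align*}
For nonempty $G$, an action is in $I_G$ if a small step from a point of $\ri G$ towards any of its payoffs stays in $D$. An action is in $J_G$ if its payoffs against $I_G$ lie in the affine hull of $G$. A safe action belongs to every $I_G$, so (C2) gives $I_G\neq\emptyset$ and $J_\emptyset=\emptyset$.

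\begin{definition}
A \emph{trap} is a nonempty face $G$ with $J_G\ne\emptyset$. We denote by $\Gamma_G$ the game restricted to the action sets $I_G$ and $J_G$. The \emph{depth} $k$ is the largest number of traps of positive dimension in a chain of faces.
\end{definition}

The set $D$, if nonempty, is a trap, with $J_D=J$. Distinct nested faces have distinct dimensions, so $k\le n$. We replace (C1) by the following condition.
\begin{enumerate}
\item[(C3)] For every trap $G$, the set $\overline A\cap\overline G$ is approachable in $\Gamma_G$.
\end{enumerate}

\begin{theorem}\label{th:main}
Let $D\subseteq\dR^n$ be convex and let $A\subseteq\dR^n$. Assume that $A$ is convex, or that no face other than $D$ is a trap. Then Player~1 can approach $A$ while remaining in $D$ if and only if (C2) and (C3) hold. In that case there are a strategy $\sigma^*$ that remains in $D$ and a constant $c$ such that, for every $\tau$ and every $T\ge1$,
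\begin{equation}\label{eq:rate}
E_{\sigma^*,\tau}\Bigl[\sup_{t\ge T}d(g_t,A)\Bigr]\le c\,T^{-1/2^k}.
\end{equation}
\end{theorem}

If $D$ is open and nonempty, its only nonempty face is $D$, and $\Gamma_D$ is the original game. Thus (C3) is (C1) and $k=1$, and we recover the theorem of \citet{fournier} with its rate. For convex $A$, Theorem~3 of \citet{blackwell} turns (C3) into a condition on the one-shot game: for every trap $G$ and every $q\in\Delta(J_G)$ there is $p\in\Delta(I_G)$ with $U(p,q)\in\overline A\cap\overline G$. The proof will show that only finitely many faces need to be checked.

\begin{example}
In Example~4 of \citet{fournier}, $D=\{(x,y):x\ge0\}$ and $A=\{(0,0)\}$. Player~1 has a safe action with constant payoff $(0,1)$, and two actions that form a matching pennies game with payoffs $(\pm1,0)$. Conditions (C1) and (C2) hold, yet $A$ cannot be approached within $D$. Theorem~\ref{th:main} identifies the obstruction. The line $G=\{x=0\}$ is a trap in which only the safe action is affordable, so (C3) fails.
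\end{example}

The exponent in \eqref{eq:rate} is sharp. For $n=1$ it is the classical exponent $\frac12$. For higher dimensions we have the following.

\begin{theorem}\label{th:lower}
Let $n\ge2$, $D=\dR\times\dR_+^{n-1}$, and $A=\dR_+^n$. There is a game in which Player~1 can approach $A$ while remaining in $D$, and which has the following property. For every $T\ge1$ there is a stationary strategy $\tau$ such that, for every $\sigma$ that remains in $D$ and every $r>0$,
\[ P_{\sigma,\tau}\bigl[d(g_T,A)\le r\,T^{-1/2^n}\bigr]\le(n+4)\bigl(r+T^{-1/2}\bigr). \]
\end{theorem}

We prove Theorem~\ref{th:main} in Sections~\ref{ss:bsets}--\ref{ss:strategy} and Theorem~\ref{th:lower} in Section~\ref{ss:lower}.

\subsection{Faces, $B$-Sets, and the Necessary Conditions}\label{ss:bsets}

We use three facts about faces.
\begin{enumerate}
\item[(F1)] If $x,y\in K$ and $x+y\in\wh G$, then $x,y\in\wh G$. Consequently $K\cap L_G=\wh G$.
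\item[(F2)] Every point of $K$ lies in $\ri\wh G$ for exactly one face $G$.
\item[(F3)] If $e\in\ri\wh G$, there is $c>0$ such that $\lambda e+y+z\in\wh G$ whenever $y\in\cl\wh G$, $z\in L_G$, and $\lambda\ge1+c\|z\|$.
\end{enumerate}
Fact (F1) restates the definition of a face, and (F2) follows from Theorem~18.2 and Corollary~6.8.1 of \citet{rock}. For (F3), note that $e+y\in\wh G$ (ibid., Theorem~6.1), and that $c\|z\|e+z\in\wh G$ if $\wh G$ contains the closed ball of $L_G$ with center $e$ and radius $1/c$. None of these facts requires $D$ to be closed.

\begin{definition}\label{def:B}
Let $G$ be a trap. A nonempty compact set $B\subseteq F$ is a \emph{$B$-set of $\Gamma_G$} if for every $x\in\dR^n$ there are a point $y(x)\in B$ nearest to $x$ and a mixed action $p(x)\in\Delta(I_G)$ such that
\[ \langle x-y(x),\,U(p(x),j)-y(x)\rangle\le0\quad\text{for all }j\in J_G. \]
\end{definition}

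Such a set is approachable in $\Gamma_G$ \citep{blackwell}. The next condition therefore implies (C3).
\begin{enumerate}
\item[(C4)] One can choose for each trap $G$ a $B$-set $B_G\subseteq\overline A\cap\overline G$ of $\Gamma_G$, in such a way that $B_G\subseteq B_{G'}$ whenever $G\subseteq G'$.
\end{enumerate}

\begin{lemma}\label{le:nec}
Let $D$ be convex and $A$ arbitrary. If Player~1 can approach $A$ while remaining in $D$, then (C2) and (C4) hold.
\end{lemma}

\begin{proof}
Let $\sigma$ approach $A$ and remain in $D$. Any action it uses at stage~1 is safe, which gives (C2). For a trap $G$, let $\calT_G$ be the set of strategies $\tau$ with $P_{\sigma,\tau}[g_t\in G\ \forall t]=1$.

\step1 Player~2 can keep the play in $G$.

Consider a history, possibly empty, that has positive probability under $\sigma$ and some $\tau$, and at which $X_t\in\wh G$. If $\sigma$ now plays $i$ with positive probability, then $X_t+u(i,j)\in K$ for all $j\in J$. Hence $i\in I_G$. If Player~2 plays in $J_G$, then $X_{t+1}\in K\cap L_G=\wh G$. It follows that $\calT_G\neq\emptyset$, that $\sigma$ uses only $I_G$ against $\calT_G$, and that a strategy in $\calT_G$ stays in $\calT_G$ if it is replaced, from some stage on, by a stationary $q\in\Delta(J_G)$.

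\step2 The sets $B_G$.

Let $B_G$ be the set of all $y\in\dR^n$ such that
\[ \limsup_{t\to\infty}\ \sup_{\tau\in\calT_G}P_{\sigma,\tau}\bigl[\|g_t-y\|<r\bigr]>0\quad\text{for every }r>0. \]
This is a closed subset of $F\cap\overline A\cap\overline G$. It increases with $G$, because $\calT_G$ does. By taking a finite cover we get
\begin{equation}\label{eq:avoid}
\sup_{\tau\in\calT_G}P_{\sigma,\tau}[g_t\in C]\to0\quad\text{for every compact $C$ disjoint from $B_G$.}
\end{equation}
The choice $C=F$ shows that $B_G$ cannot be empty.

\step3 $B_G$ is a $B$-set of $\Gamma_G$.

Suppose that the condition fails at $x$, and let $y\in B_G$ be nearest to $x$. By the minimax theorem there are $q\in\Delta(J_G)$ and $\delta>0$ with $\langle x-y,U(i,q)-y\rangle\ge2\delta$ for all $i\in I_G$. Fix $\lambda\in(0,1)$ with $\lambda\rho^2\le\delta$. Every $a\in F$ with $\langle x-y,a-y\rangle\ge\delta$ satisfies
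\[ \|x-(1-\lambda)y-\lambda a\|^2\le\|x-y\|^2-\lambda\delta=:R^2. \]
Choose $r>0$ with $R+2r<\|x-y\|$. The closed ball $C$ with center $x$ and radius $R+2r$ is disjoint from $B_G$.

Since $y\in B_G$, there is $\pi>0$ such that, for infinitely many $t$, some strategy in $\calT_G$ gives $\|g_t-y\|<r$ with probability at least $\pi$. Let Player~2 follow it for $t$ stages and then play $q$. Put $t':=\lceil t/(1-\lambda)\rceil$, and let $a$ be the average payoff in stages $t+1,\dots,t'$. Player~1 uses only $I_G$, so Chebyshev's inequality for martingales gives $\langle x-y,a-y\rangle\ge\delta$ with probability $1-O(1/t)$. Moreover, $g_{t'}=(1-\lambda)g_t+\lambda a+O(1/t)$. For large $t$ we thus have $g_{t'}\in C$ with probability at least $\pi/2$, contrary to \eqref{eq:avoid}.
\end{proof}

This proves the necessity part of Theorem~\ref{th:main}. Applied to the game $\Gamma_G$ with the constraint set $\dR^n$, the lemma also gives the theorem of Hou and Spinat in the form we need: a closed set that is approachable in $\Gamma_G$ contains a $B$-set of $\Gamma_G$.

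\subsection{Counters and Exits}\label{ss:tools}

Player~1 will run several copies of Blackwell's strategy on disjoint sets of stages. A \emph{counter} for a $B$-set $B$ of $\Gamma_G$ is a vector $Y=m\wh\beta$, with $m\ge0$ an integer and $\beta\in F$. It is opened at a stopping time, with $\beta\in B$ (possibly with $m=0$). It \emph{recommends} the mixed action $p(\beta)$ of Definition~\ref{def:B}. Before drawing $i_t$, Player~1 decides whether to follow the counter. If he does and $j_t\in J_G$, the stage is \emph{recorded}, which means that $u(i_t,j_t)$ is added to $Y$. The \emph{rounding} and the \emph{error} of the counter are
\[ Y^*:=m\,\wh{y(\beta)}\in\wh B,\qquad Z:=\|Y-Y^*\|=m\,d(\beta,B). \]
The error is $0$ until the counter is opened, and it grows by at most $\rho$ in a stage. The next lemma is Blackwell's estimate in maximal form.

\begin{lemma}\label{le:counter}
Against every $\tau$, the error $Z_t$ after stage $t$ satisfies $E[\max_{t'\le t}Z_{t'}]\le2\rho\sqrt t$.
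\end{lemma}

\begin{proof}
If stage $t$ is recorded, let $m,\beta$ be the values before it, and put $y:=y(\beta)$ and $\xi_t:=2m\langle\beta-y,U(i_t,j_t)-U(p(\beta),j_t)\rangle$. Then
\[ Z_t^2\le\|m(\beta-y)+U(i_t,j_t)-y\|^2\le Z_{t-1}^2+\xi_t+\rho^2. \]
At other stages put $\xi_t:=0$. The $\xi_t$ are martingale differences with $|\xi_t|\le2\rho Z_{t-1}$. Hence $E[Z_t^2]\le\rho^2t$ and $\sum_{t'\le t}E[\xi_{t'}^2]\le2\rho^4t^2$. Doob's inequality gives $E[\max_{t'\le t}Z_{t'}^2]\le(1+2\sqrt2)\rho^2t\le4\rho^2t$.
\end{proof}

\begin{lemma}\label{le:dyadic}
Let $0\le a<a'$, and let $\Phi_t\ge0$ be random variables with $E[\max_{t'\le t}\Phi_{t'}]\le ct^a$ for all $t$. There is $c'=c'(c,a,a')$ such that, for all integers $H\ge0$ and $T\ge1$,
\[ E\Bigl[\sup_{t\ge T}\frac{\Phi_t}{(t+H)^{a'}}\Bigr]\le c'(T+H)^{a-a'}. \]
\end{lemma}

\begin{proof}
The stages with $2^\ell\le\frac{t+H}{T+H}<2^{\ell+1}$ contribute at most $c\,2^a\bigl(2^\ell(T+H)\bigr)^{a-a'}$. Sum over $\ell\ge0$.
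\end{proof}

We next describe how Player~1 passes from a face to a larger one. Assume (C2). By (F3), for each face $G$ we can fix $e_G\in\ri\wh G$ so large that
\begin{equation}\label{eq:e}
\tfrac12e_G+u(i,j)\in K\quad\text{for all }i\in I_G,\ j\in J.
\end{equation}
In particular $e_\emptyset=0$. One may think of $e_G$ as a reserve that pays for one use of an action in $I_G$.

An \emph{exit} from $G$ is a pair $(i,j)\in I_G\times J$ with $u(i,j)\notin L_G$. Thus $j\notin J_G$ exactly when $(i,j)$ is an exit for some $i$. By (F2), each exit determines a face $G'$ with $e_G+u(i,j)\in\ri\wh{G'}$. We say that the exit \emph{leads to} $G'$, and that $G'$ is a \emph{successor} of $G$.

A successor is strictly larger. Indeed, \eqref{eq:e} and (F1) give $e_G\in\wh{G'}$. For $y\in\wh G$ and large $\lambda$ we have $\lambda e_G-y\in K$, so (F1) gives $y\in\wh{G'}$. Since $e_G+u(i,j)\notin L_G$, we conclude that
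\[ G\subsetneq G'\quad\text{and}\quad\dim L_{G'}>\dim L_G. \]
Let $\calG$ consist of $\emptyset$ and all faces obtained from it by repeatedly taking successors. This family is finite. It contains a trap, because a face without successors is one. By finiteness there is $\kappa>0$ such that, for each exit $(i,j)$ from a face $G\in\calG$ that leads to $G'$,
\begin{equation}\label{eq:kappa}
e_G+u(i,j)\in\kappa e_{G'}+\wh{G'}.
\end{equation}

\subsection{The Strategy $\sigma^*$}\label{ss:strategy}

Assume (C2) and (C3). For each trap $G\in\calG$ fix a $B$-set $B_G\subseteq\overline A\cap\overline G$ of $\Gamma_G$, and open a counter $Y^G=0$ for it. If $G$ is a single point, the payoff in $\Gamma_G$ is constant, and we let the counter recommend the uniform distribution on $I_G$. For $G\in\calG$ let $k_G$ be the largest number of traps of positive dimension in a chain of faces that contain $G$, and put $\gamma_G:=2^{-k_G}\ge2^{-k}$.

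Player~1 splits $X_t$ among \emph{accounts} $X^G$, $G\in\calG$, which are initially $0$. A face $G$ is \emph{solvent} if $X^G-e_G\in K$. At stage $t$ the strategy $\sigma^*$ does the following.
\begin{itemize}
\item It selects a solvent face $G$ with maximal $\dim L_G$, called the \emph{active} face.
\item If $G$ is a trap of positive dimension, then with probability $t^{-\gamma_G}$ the stage is a \emph{probe}, in which $i_t$ is uniform on $I_G$; otherwise Player~1 follows $Y^G$. If $G$ is a one-point trap he follows $Y^G$. If $G$ is not a trap he draws $i_t$ uniformly from $I_G$.
\item If $(i_t,j_t)$ is not an exit from $G$, it adds $u(i_t,j_t)$ to $X^G$. If it is an exit leading to $G'$, it subtracts $e_G$ from $X^G$ and \emph{deposits} $e_G+u(i_t,j_t)$ in $X^{G'}$.
\end{itemize}

The analysis has three parts. Lemma~\ref{le:inD} shows that the constraint is respected. Lemma~\ref{le:W} shows that few stages go unrecorded. Lemma~\ref{le:conv} deduces \eqref{eq:rate}.

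\begin{lemma}\label{le:inD}
The strategy $\sigma^*$ is well defined and remains in $D$.
\end{lemma}

\begin{proof}
The account $X^\emptyset$ is always $0$, so $\emptyset$ is always solvent. We check by induction that every account lies in $K$. The active account becomes either $X^G-e_G$ or $(X^G-e_G)+(e_G+u(i_t,j_t))$. Both are in $K$, by solvency and \eqref{eq:e}. Deposits are in $K$ as well. The accounts sum to $X_t$, so $X_t\in K$.
\end{proof}

A stage at which $G$ is active is a \emph{deviation} if $j_t\notin J_G$. Every stage that is neither a probe nor a deviation is recorded in the counter of the active face. Let $M_t^G$ and $N_t^G$ be the numbers of probes and of deviations up to stage $t$ at which $G$ was active. Let $Z_t^G$ be the error of $Y^G$. If $G$ is not a trap, take $Y^G$, its rounding, and its error to be $0$. Put
\[ W_t^G:=1+M_t^G+N_t^G+\max_{t'\le t}Z_{t'}^G. \]
In what follows, constants in $O(\cdot)$ depend neither on $t$, nor on $\tau$, nor on the play.

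\begin{lemma}\label{le:W}
For every $G\in\calG$ we have $E_{\sigma^*,\tau}[W_t^G]=O(t^{1-\gamma_G})$.
\end{lemma}

\begin{proof}
Let $C_t^G$ be the number of deposits made in $X^G$ up to stage $t$.

\step1 $C_t^G=O(W_t^G)$ along every play.

The account $X_t^G$ is the sum of the deposits, of $Y_t^G$, and of at most $M_t^G+N_t^G$ bounded vectors of $L_G$. The vector $Y_t^G\in L_G$ is at distance $Z_t^G$ from its rounding, which lies in $\cl\wh G$. By \eqref{eq:kappa},
\[ X_t^G=\kappa C_t^Ge_G+y+z,\qquad y\in\cl\wh G,\quad z\in L_G,\quad\|z\|=O(W_t^G). \]
By (F3) there is a constant $c$ such that $G$ is solvent whenever $C_t^G\ge cW_t^G$. A deposit in $X^G$ is made only when the active face has a span of smaller dimension, hence only when $G$ is not solvent. If the last deposit up to $t$ was made at stage $t'$, then
\[ C_t^G=C_{t'-1}^G+1\le cW_{t'-1}^G+1\le(c+1)W_t^G. \]

\step2 Deviations produce deposits.

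Put $\pi_t:=t^{-\gamma_G}$ if $G$ is a trap of positive dimension, and $\pi_t:=1$ otherwise. Suppose that $G$ is active at a stage $t'\le t$. Given the past and $j_{t'}$, each action in $I_G$ has probability at least $\pi_t/|I|$. A deviation therefore results in an exit with at least this probability. Every exit causes a deposit in the account of a successor. By Step~1,
\begin{equation}\label{eq:dev}
E[N_t^G]\le\frac{|I|}{\pi_t}\sum_{G'}E[C_t^{G'}]=O\Bigl(\frac1{\pi_t}\sum_{G'}E[W_t^{G'}]\Bigr),
\end{equation}
where $G'$ ranges over the successors of $G$, if any.

\step3 Downward induction on $\dim L_G$.

Assume the lemma for the successors of $G$. If $G$ is not a trap of positive dimension, then $M_t^G=Z_t^G=0$, $\pi_t=1$, and $\gamma_{G'}\ge\gamma_G$ for each successor. The claim follows from \eqref{eq:dev}.

If $G$ is a trap of positive dimension, then $\gamma_G\le\frac12$ and $\gamma_{G'}\ge2\gamma_G$ for each successor. By \eqref{eq:dev}, $E[N_t^G]=O(t^{\gamma_G}t^{1-2\gamma_G})$. Moreover $E[M_t^G]\le\sum_{t'\le t}(t')^{-\gamma_G}\le2t^{1-\gamma_G}$, and the error contributes $O(\sqrt t)$ by Lemma~\ref{le:counter}.
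\end{proof}

\begin{lemma}\label{le:conv}
If $A$ is convex or $D$ is the only trap, then $\sigma^*$ satisfies \eqref{eq:rate}.
\end{lemma}

\begin{proof}
After stage $t$ write $Y^G=m_G\wh{\beta_G}$, and let $y_G\in B_G$ be nearest to $\beta_G$. Let $y$ be the average of the points $y_G$ with weights $m_G$; if all weights vanish, let $y$ be any one of these points. Under either hypothesis, $y\in\overline A\cap F$. Now
\[ t(g_t-y)=\sum_Gm_G(\beta_G-y_G)+\sum_{t'\le t\text{ not recorded}}\bigl(U(i_{t'},j_{t'})-y\bigr), \]
so $t\,d(g_t,A)\le(1+\rho)\sum_GW_t^G$. The right-hand side is nondecreasing in $t$, and by Lemma~\ref{le:W} its expectation is $O(t^{1-1/2^k})$. Apply Lemma~\ref{le:dyadic} with $H=0$ and $a'=1$.
\end{proof}

By Markov's inequality, \eqref{eq:rate} implies that $\sigma^*$ approaches $A$. This completes the proof of Theorem~\ref{th:main}.

\subsection{The Rate Cannot Be Improved}\label{ss:lower}

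The game below is a production chain. Good~1 may be borrowed, but borrowing moves the payoff away from $A$. Good $\ell+1$ can only be bought with good $\ell$, and Player~2 decides whether a purchase succeeds.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $v_1,\dots,v_n$ be the standard basis. Player~1 has the actions $w_\ell$ (wait) and $b_\ell$ (buy) for $1\le\ell<n$, and two further actions $a_+,a_-$. Player~2 chooses $j=(m,\omega)\in\{1,\dots,n\}\times\{-1,1\}$. The payoffs are
\[ U(w_\ell,j)=-\mathbf 1_{m>\ell}\,v_\ell,\qquad U(b_\ell,j)=-v_\ell+\mathbf 1_{m>\ell}\,v_{\ell+1},\qquad U(a_\pm,j)=\pm\omega v_n. \]

\step1 Conditions (C2) and (C3) hold.

The action $w_1$ is safe. The nonempty faces of $D$ are the sets $G=\{x\in D:x_\ell=0\ \forall\ell\notin\Lambda\}$ with $1\in\Lambda\subseteq\{1,\dots,n\}$. The set $I_G$ consists of $w_\ell$ and $b_\ell$ for $\ell\in\Lambda\setminus\{n\}$, together with $a_\pm$ if $n\in\Lambda$. If $n\in\Lambda$, the uniform mixture of $a_+$ and $a_-$ has expected payoff $0$. Otherwise let $\ell:=\max\Lambda$. Since $b_\ell\in I_G$, every action in $J_G$ has $m\le\ell$, so $w_\ell$ has payoff $0$ in $\Gamma_G$. In both cases the point $0\in A\cap G$ is approachable in $\Gamma_G$. By Theorem~\ref{th:main}, Player~1 can approach $A$ while remaining in $D$.

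\step2 The strategy of Player~2.

Fix $T$. Put $\eta:=T^{-1/2^n}$, $q_1:=\eta$, and $q_{\ell+1}:=q_\ell^2$, so that $q_n=T^{-1/2}$. At each stage $\tau$ draws $m$ with $P[m>\ell]=q_\ell$ for $1\le\ell<n$, and independently a uniform sign $\omega$.

Let $\sigma$ remain in $D$ and write $tg_t=(S_t^1,\dots,S_t^n)$. The coordinate $S_t^1$ moves by $0$ or $-1$, and the others are nonnegative integers. Fix an integer $h\ge1$, and let $\theta$ be the smaller of $T$ and the first stage with $S_t^1=-h$. We bound $E[\theta]$ by counting the uses of each action up to $\theta$.

\step3 The actions $w_\ell$ and $b_\ell$.

Let $\alpha_\ell$ and $\beta_\ell$ be the expected numbers of uses of $w_\ell$ and $b_\ell$. The expected amount of good $\ell<n$ that is spent is $y_\ell:=q_\ell\alpha_\ell+\beta_\ell$. Put $y_n:=E[S_\theta^n]$. We have $y_1=-E[S_\theta^1]\le h$. The expected amount of good $\ell+1$ that is bought is $q_\ell\beta_\ell$. As $S_\theta^{\ell+1}\ge0$ and the actions $a_\pm$ have mean zero, $y_{\ell+1}\le q_\ell\beta_\ell\le q_\ell y_\ell$ for all $\ell<n$. Dividing by $q_{\ell+1}=q_\ell^2$ gives
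\[ \frac{y_n}{q_n}\le\dots\le\frac{y_1}{q_1}\le\frac h\eta. \]
In particular, $\alpha_\ell+\beta_\ell\le y_\ell/q_\ell\le h/\eta$ for every $\ell<n$.

\step4 The actions $a_\pm$.

These can be used only when $S^n\ge1$. Let $\lambda:=\lceil\sqrt T\rceil$ and $\phi(x):=\lambda^2-(\max\{\lambda-x,0\})^2$. On $\dR_+$ this function is concave and nonnegative, and $\phi(0)=0$. A successful purchase of good $n$ raises $\phi(S^n)$ by at most $2\lambda$, and the expected number of these purchases is $y_n$. A use of $a_\pm$ lowers $\phi(S^n)$ by $1$ in expectation if $1\le S^n<\lambda$, and does not raise it in expectation if $S^n\ge\lambda$. Hence the expected number of uses with $S^n<\lambda$ is at most $2\lambda y_n$.

The process $S^n$ is a nonnegative submartingale, so it reaches $\lambda$ by stage $\theta$ with probability at most $y_n/\lambda$. The expected number of the remaining uses is thus at most $Ty_n/\lambda$. The total is at most $5\sqrt T\,y_n=5y_n/q_n\le5h/\eta$.

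\step5 Conclusion.

Steps 3 and 4 give $E[\theta]\le(n+4)h/\eta$. If $d(g_T,A)<h/T$, then $S_T^1>-h$ and so $\theta=T$. By Markov's inequality,
\[ P_{\sigma,\tau}\bigl[d(g_T,A)<h/T\bigr]\le\frac{(n+4)h}{\eta T}. \]
Take $h:=\lfloor r\eta T\rfloor+1$ and use $\eta T\ge\sqrt T$.
\end{proof}

\section{The Case that $A$ is not Convex}\label{se:nonconvex}

The strategy $\sigma^*$ averages the payoffs obtained in different traps. If there are several traps and $A$ is not convex, this average may be far from $A$, and (C2) and (C3) no longer suffice.

\begin{example}
Let $D=[0,\infty)$ and $A=\{0,1\}$, with the payoffs
\[ \begin{array}{c|c|c|}
 & L & R\\ \hline
s & 0 & 1\\ \hline
a_1 & 3 & -1\\ \hline
a_2 & -1 & 3\\ \hline
\end{array} \]
The action $s$ is safe, and the traps are $\{0\}$ and $D$. In the first trap the only action pair is $(s,L)$. In the second, mixing $a_1$ and $a_2$ equally approaches $\{1\}$. So (C3) holds. Condition (C4) would require $0\in B_D\subseteq\{0,1\}$. Definition~\ref{def:B} at $x=\frac14$ would then give a $p$ with $U(p,L)\le0$ and $U(p,R)\le0$, and there is none. By Lemma~\ref{le:nec}, Player~1 cannot approach $A$ while remaining in $D$.
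\end{example}

Nestedness turns out to be the only additional obstruction, provided that Player~1 can rebuild his reserves inside each trap.
\begin{enumerate}
\item[(S)] For every trap $G$ and every $q\in\Delta(J_G)$ there is $p\in\Delta(I_G)$ with $U(p,q)\in\ri G$.
\end{enumerate}

\begin{theorem}\label{th:nested}
Let $D$ be convex, assume (S), and let $A$ be any subset of $\dR^n$. Player~1 can approach $A$ while remaining in $D$ if and only if (C2) and (C4) hold.
\end{theorem}

For open $D$, Condition (S) follows from (C2), and (C4) is equivalent to (C1). So this theorem, too, contains the characterization of \citet{fournier}. For the proof we first show that it is enough to find a strategy that is allowed to give up.

\begin{lemma}\label{le:restart}
Let $D$ be convex. Suppose that there are a strategy of Player~1, a stopping time $\zeta\ge1$ for his information, and numbers $r_t\to0$, such that against every $\tau$:
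\begin{enumerate}
\item[(i)] almost surely, $g_t\in D$ and $d(g_t,A)\le r_t$ at every stage $t\le\zeta$;
\item[(ii)] $P[\zeta<\infty]\le\frac12$, and $P[t\le\zeta<\infty]\le r_t$ for every $t$.
\end{enumerate}
Then Player~1 can approach $A$ while remaining in $D$.
\end{lemma}

\begin{proof}
After stage $\zeta$, Player~1 forgets the past and makes a new attempt, and so on. Then $X_t$ is always a sum of elements of $K$, so $g_t\in D$. Given $\ep>0$, choose $\ell$ with $2^{-\ell}<\ep/2$ and then $T_0$ with $\ell r_{T_0}<\ep/2$. With probability greater than $1-\ep$, one of the first $\ell$ attempts lasts forever and begins after $t_0\le\ell T_0$ stages. On this event $d(g_t,A)\le r_{t-t_0}+\rho t_0/t$ for all $t>t_0$. This bound tends to $0$ uniformly in $t_0\le\ell T_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nested}]
Necessity is Lemma~\ref{le:nec}. Assume (C2) and (C4). We construct a strategy as in Lemma~\ref{le:restart} that moves to a larger face only after collecting a large reserve for it, and never moves back.

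\step1 Sets for rebuilding reserves.

Let $G\in\calG$ be a trap. The payoffs of $\Gamma_G$ lie in the affine hull of $G$, so a mixed action $p$ that satisfies (S) at $q$ does so on a compact neighborhood of $q$ in $\Delta(J_G)$. Take a finite cover, and let $Q_G$ be the convex hull of the corresponding payoffs. It is a compact convex subset of $F\cap\ri G$, and each $q\in\Delta(J_G)$ has a reply $p\in\Delta(I_G)$ with $U(p,q)\in Q_G$. By the minimax theorem, $Q_G$ is a $B$-set of $\Gamma_G$. By compactness we may decrease $\kappa$ so that, in addition to \eqref{eq:kappa},
\begin{equation}\label{eq:Q}
\wh x\in\kappa e_G+\wh G\quad\text{for all }x\in Q_G.
\end{equation}

\step2 The strategy.

Let $H$ be a large integer and write $\bar t:=t+H$. Put $\nu_G:=4^{\dim L_G-n-3}$. Then $\nu_G\le\frac1{16}$, and $\nu_{G'}\ge4\nu_G$ for each successor $G'$ of $G$.

The play is divided into phases indexed by faces in $\calG$, starting with phase $\emptyset$. Player~1 maintains a vector $Y$, initially $0$. If $G$ is a trap, then in phase $G$ he opens a counter for $B_G$ at the current value of $Y$, still denoted $Y$, and a counter $V=0$ for $Q_G$. At stage $t$ of this phase:
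\begin{itemize}
\item with probability $\bar t^{\,-2\nu_G}$ he probes, drawing $i_t$ uniformly from $I_G$;
\item with probability $\bar t^{\,-\nu_G}$ he follows $V$;
\item with the remaining probability, which is positive for large $H$, he follows $Y$.
\end{itemize}
If $G$ is not a trap, he draws $i_t$ uniformly from $I_G$, and we put $Y^*:=Y$ and $V:=V^*:=0$.

Let $C_t^{G'}$ now denote the number of exits from $G$ leading to $G'$ that occurred in the current phase up to stage $t$. The phase ends at the first stage with $C_t^{G'}\ge\bar t^{\,1-\nu_{G'}}$ for some successor $G'$. Then $Y$ is replaced by $Y^*$, and phase $G'$ begins. The faces increase, so there are at most $n+2$ phases. By the nestedness in (C4), $Y\in\wh{B_G}$ at the start of the phase of each trap $G$, as is required for opening the counter. Throughout any phase $G$ we have $Y^*\in\cl\wh G$, and $Y^*$ is a nonnegative multiple of $\wh y$ for some $y\in\overline A\cap F$.

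\step3 The stopping time.

For each $G\in\calG$ consider three counts in phase $G$: the probes, the stages recorded in $V$, and the exits. From each count subtract the sum of the conditional probabilities of the counted events, given the past and the current action of Player~2. This gives three martingales with increments bounded by~$1$, which Player~1 can compute. Let $\Phi_t$ be the sum, over all $G$, of their absolute values and of the errors of the two counters. Each term is $0$ before its phase and is frozen after it.

From here on, constants in $O(\cdot)$ are also independent of $H$. Doob's inequality and Lemma~\ref{le:counter} give $E[\max_{t'\le t}\Phi_{t'}]=O(\sqrt t)$. Let $\zeta$ be the first stage with $\Phi_t>\bar t^{\,2/3}$. By Lemma~\ref{le:dyadic}, $P[t\le\zeta<\infty]=O(\bar t^{\,-1/6})$, which gives (ii) for large $H$. Since $\Phi$ grows by a bounded amount in a stage, $\Phi_t=O(\bar t^{\,2/3})$ for all $t\le\zeta$.

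\step4 Counting stages.

Fix a stage $t\le\zeta$ of a phase $G$ that began after stage $t_0$, and write $\nu:=\nu_G$. Among the stages $t_0+1,\dots,t$, let $M$ be the number of probes, $N$ the number at which Player~2 played outside $J_G$, and $m$ the number recorded in $V$. By Step~3,
\[ M=O(\bar t^{\,1-2\nu}),\qquad m=O(\bar t^{\,1-\nu}). \]
By the rule that ends the phase, the number of exits is $O(\bar t^{\,1-4\nu})$. By Step~3 it is at least $N\bar t^{\,-2\nu}/|I|-O(\bar t^{\,2/3})$. As $1-4\nu>\frac23$, we get
\[ N=O(\bar t^{\,1-2\nu}). \]
Step~3 also gives $m\ge(t-t_0-N)\bar t^{\,-\nu}-O(\bar t^{\,2/3})$; if $G$ is not a trap this holds because $N=t-t_0$. Since $\bar t_0^{\,1-\nu}\ge\bar t_0\,\bar t^{\,-\nu}$, it follows that
\begin{equation}\label{eq:reserve}
\bar t_0^{\,1-\nu}+m\ge\bar t^{\,1-\nu}-O(\bar t^{\,1-2\nu}).
\end{equation}

Summing over the phases, all but $O(\bar t^{\,1-\nu_\emptyset})$ of the first $t$ stages are recorded in $Y$, and the roundings change $Y$ by $O(\bar t^{\,2/3})$ in total. Hence $\|X_t-Y_t^*\|=O(\bar t^{\,1-\nu_\emptyset})$. Write $Y_t^*=\mu\wh y$ with $y\in\overline A\cap F$. Then $t(g_t-y)=(tg_t-\mu y)-(t-\mu)y$, so
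\[ d(g_t,A)=O(\bar t^{\,1-\nu_\emptyset}/t). \]
This is the second requirement of (i).

\step5 The constraint.

We show by induction on the phases that begin before $\zeta$ that, at the start of phase $G$,
\begin{equation}\label{eq:start}
X_{t_0}-Y_{t_0}^*\in\kappa\,\bar t_0^{\,1-\nu}e_G+K.
\end{equation}
This is trivial for $G=\emptyset$. Assume it for $G$, and let $t$ be as in Step~4. The difference $X_t-X_{t_0}$ is the sum of $Y_t-Y_{t_0}^*$, of $V_t$, and of the vectors $u(i,j)$ of at most $M+N$ unrecorded stages. Those of the latter that do not come from exits lie in $L_G$. For an exit, write $u(i,j)=(e_G+u(i,j))-e_G$ and use \eqref{eq:kappa}. By \eqref{eq:Q}, $V_t^*\in\kappa me_G+K$. Together with \eqref{eq:start}, this gives
\[ X_t-Y_t^*\in\kappa\bigl(\bar t_0^{\,1-\nu}+m\bigr)e_G+z+\kappa\sum_{G'}C_t^{G'}e_{G'}+K. \]
Here $z\in L_G$ is the sum of $Y_t-Y_t^*$, of $V_t-V_t^*$, and of at most $M+N$ bounded vectors. Thus $\|z\|=O(\bar t^{\,1-2\nu})$. If $H$ is large enough, \eqref{eq:reserve} and (F3) yield
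\begin{equation}\label{eq:end}
X_t-Y_t^*\in e_G+\kappa\sum_{G'}C_t^{G'}e_{G'}+K.
\end{equation}
At the last stage of the phase, \eqref{eq:end} implies \eqref{eq:start} for the next phase. Finally, $e_G+Y_t^*\in K$ by (F3), so \eqref{eq:end} gives $X_t\in K$ for all $t\le\zeta$. This completes (i), and Lemma~\ref{le:restart} applies.
\end{proof}

Condition (S) cannot be dropped from Theorem~\ref{th:nested}. The next example shows more: in general, the games $\Gamma_G$, the sets $\overline A\cap\overline G$, and the inclusions among the traps do not determine the answer.

\begin{example}\label{ex:curv}
Payoffs are vectors $(x,y,z)\in\dR^3$, given by
\[ \begin{array}{c|c|c|c|}
 & L_+ & L_- & R\\ \hline
s & (0,0,0) & (0,0,0) & (2,0,0)\\ \hline
a_+ & (0,1,1) & (0,1,-1) & (0,1,0)\\ \hline
a_- & (0,1,-1) & (0,1,1) & (0,1,0)\\ \hline
\end{array} \]
Let $A$ be the union of the two segments that join $(1,0,0)$ to $(0,0,0)$ and to $(0,1,0)$. Compare the constraint sets
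\[ D_2:=\{x\ge z^2\},\qquad D_4:=\{x\ge z^4\}. \]
Both contain $A$, and each has two traps. One is the whole set, with the full game. The other is the $y$-axis, with the action sets $\{s\}$ and $\{L_+,L_-\}$. Thus (C2)--(C4) are the same conditions for $D_2$ as for $D_4$. Write $g_t=(x_t,y_t,z_t)$.

\emph{Player~1 can approach $A$ while remaining in $D_4$.} Let $H$ be large. He plays $s$ up to the first stage $t_0\ge H$ with $x_{t_0}\ge1$, and afterwards mixes $a_+$ and $a_-$ equally. Let $\zeta$ be the first stage with $|tz_t|>(t+H)^{2/3}$. Since $tz_t$ is a martingale with bounded increments, Lemma~\ref{le:dyadic} gives (ii) of Lemma~\ref{le:restart}. For $t<t_0$ we have $g_t\in D_4$ and $d(g_t,A)\le H/t$. For $t_0\le t\le\zeta$ we have
\[ t_0\le tx_t\le t_0+H,\qquad ty_t=t-t_0,\qquad|tz_t|\le(2t)^{2/3}+1\le t^{3/4}. \]
Hence $z_t^4\le1/t\le x_t$ and $d(g_t,A)\le H/t+t^{-1/4}$. This gives (i).

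\emph{Player~1 cannot approach $A$ while remaining in $D_2$.} Suppose that he can, and let $T$ correspond to $\ep=0.01$ in Definition~\ref{def:app}. Player~2 plays $R$ for $T$ stages and then mixes $L_+$ and $L_-$ equally. Consider the event that $d(g_t,A)<\ep$ for all $t\ge T$, which has positive probability.

We have $1-x_T/2-y_T=0$, whereas $1-x/2-y\ge(1-y)/2$ on $A$. On our event this forces $y_T\ge0.95$ and $x_T\le0.1$. After stage $T$ the total $tx_t$ is constant, so $x_t\le0.1$. A point within $\ep$ of $A$ with $x\le0.1$ has $y\le0.01$ or $y\ge0.88$, and $y_t$ changes by at most $\frac12$ in a stage. Therefore $y_t\ge0.88$ for all $t\ge T$. So the number $m_t=ty_t$ of uses of $a_\pm$ is at least $t/2$, and the constraint gives
\[ (tz_t)^2\le t\cdot tx_t\le2Tt\le4Tm_t\quad\text{for all }t\ge T. \]
But $tz_t$ is the position of a simple random walk after $m_t-m_T$ steps. By the law of the iterated logarithm our event has probability $0$, a contradiction.
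\end{example}

\section{Open Problems}\label{se:open}

For convex $D$, the case that our theorems leave open is the one in which $A$ is not convex, there are several traps, and (S) fails. By Example~\ref{ex:curv}, a characterization of this case has to take into account the order of contact between $D$ and its supporting hyperplanes. That phenomenon is absent when $D$ is a polyhedron. Is there a geometric characterization for polyhedral $D$ and arbitrary $A$?

A second question concerns rates. Theorems~\ref{th:main} and~\ref{th:lower} determine the worst exponent in each dimension, but a particular game may allow faster convergence than its depth indicates. Can the optimal exponent of a given game be computed when $A$ and $D$ are polyhedra?

\end{document}
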